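# BETWEEN EM AND NESTEROV: DETERMINISTIC ACCELERATION FOR POISSON IMAGE RESTORATION WITH ISOTROPIC TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a Poisson data term plus $\rho$ times the standard isotropic total variation of a two-dimensional image. The forward matrix $H$ is any nonnegative matrix with unit column sums, and $0<\rho\le 1/10$. Inertial variable metric methods converge at the rate $1/k^2$, with constants that depend on the conditioning of the problem. The EM algorithm has the slower rate $1/k$, but its constant is, up to a logarithm, the total photon count $N$. We ask which rate is possible with the latter constant, counting only the products with $H$ and $H^T$ and solving the total variation subproblems exactly. For deterministic methods, the answer lies strictly between the two classical rates. We give an inertial forward–backward method with a separable variable metric whose error after $K$ products is $\mathcal O(NK^{-4/3})$, up to logarithmic factors. We also prove that every deterministic method has error $\Omega(\rho NK^{-12/7})$ on some instance of size polynomial in $K$. The exact exponent remains open.

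**Key words.** Inertial forward–backward algorithms, variable metric, Poisson data, total variation, oracle complexity.

**AMS subject classifications.** 65K05, 90C25, 90C60.

## 1. Introduction.

A standard model for restoring an image $x\in\mathbb R^n$ from photon counts $d\in\mathbb R^m$ is

$$\min_{x\ge0}F(x)\equiv\sum_{j=1}^m\Big(d_j\log\frac{d_j}{(Hx)_j+b}+(Hx)_j+b-d_j\Big)+\rho\sum_{i=1}^n\|\nabla_ix\|.\tag{1.1}$$

Here $H$ is a nonnegative matrix, $b\ge0$ is the background, and the last sum is the isotropic total variation (TV).

Two kinds of guarantee are available for (1.1). Bonettini, Rebegoldi and Ruggiero [5] combine the inertial step of FISTA [4] with inexact proximal points and the split gradient metric of [12]. For $b>0$ they prove an $o(1/k^2)$ rate. Their bounds contain the Lipschitz constant of the gradient and the initial distance from a solution. The metric is forced to converge, so the bounds do not reflect the gain it brings in their experiments.

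The EM, or Richardson–Lucy, algorithm inspires that metric and has a guarantee of a different kind. For $\rho=b=0$ its error is at most $N\log n/k$, where $N=\sum_jd_j$, whatever $H$ is [16]. The $1/k$ rate extends to convex penalties [7, 14]. We call a bound *uniform* if it depends on $H$, $b$ and $d$ only through $N$ and logarithms of the dimensions.

The ideal outcome of combining inertia with the EM metric would be a uniform $1/k^2$ rate. General theory does not decide whether this is possible. Relative smoothness gives the rate $1/k$ [3], and its accelerated versions need further conditions [10]. Functions that are smooth relative to the entropy cannot be accelerated in general [1], but the hard functions in [1] are not of the form (1.1).

We settle this question for deterministic methods. Suppose that $H$ has unit column sums and $\rho\le1/10$, a range containing all the values used in [5]. Let $K$ count the products with $H$ and $H^T$.

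- **The EM rate can be improved by a power of $K$.** An inertial variable metric method, with exact TV subproblems, attains the error $CN\log^7(2nK)\,(K^{-2}+\rho^{2/3}K^{-4/3})$ (Theorem 3.1).
- **A uniform $1/K^2$ rate is impossible.** For $\rho>0$ and any $b\ge0$, every deterministic method has error at least $c\rho NK^{-12/7}$ on some instance of polynomial size (Theorem 4.1).

The lower bound allows unlimited computation with the regularizer. It therefore covers every deterministic rule that chooses metrics, steplengths, inertia and inner tolerances from the data and the products. Since the upper bound reduces to $K^{-2}$ at $\rho=0$, up to logarithms, the obstruction comes from the total variation. The hard matrices are not convolutions, and the lower bound does not apply to randomized methods.

Several tools are borrowed. The inertial scheme with a Bregman distance is due to Auslender and Teboulle [2]. Lemma 3.1 adapts an averaging argument from [6, 16]. Partitions of unity are standard in domain decomposition for TV [9]. Our adversary follows Nemirovski [15], and hides bounded rank-one blocks in a nonnegative matrix as Diakonikolas and Kornowski [8] do for packing problems. Linear systems arising from isotropic TV on general graphs can encode arbitrary equations [11], and crossing two signals with three adders is a classical device [13].

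The new ingredient of the upper bound is a metric that learns the scale of the solution block by block, so that each part of the image is obstructed only logarithmically often. In the lower bound, we build linear networks from the cells of the planar TV. These enforce their equations only weakly, and we arrange that the equations are needed only where the solution vanishes.

Section 2 collects the preliminaries. The algorithm is analyzed in Section 3 and the lower bound is proved in Section 4. Section 5 lists what remains open.

## 2. Problem formulation and preliminaries.

### 2.1. Notations.

Products, quotients, logarithms and minima of vectors are componentwise, with $0/0=0\log0=0$. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change from line to line. We set

$$\mathrm{kl}(s,t)=s\log\frac st-s+t,\qquad \omega(t)=t-1-\log t,\qquad D_W(x,z)=\sum_iW_i\,\mathrm{kl}(x_i,z_i).$$

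The function $\mathrm{kl}$ is nonnegative, jointly convex and positively homogeneous. We use the elementary relations

$$\langle W\log(z'/z),x-z'\rangle=D_W(x,z)-D_W(x,z')-D_W(z',z),\tag{2.1}$$

$$(t-2)_+\le2\omega(t),\qquad\min\{1,\log^2t\}\le3\omega(t).\tag{2.2}$$

### 2.2. Problem formulation.

The pixels form a rectangle in $\mathbb Z^2$, and

$$\nabla_ix=(x_{i+(1,0)}-x_i,\;x_{i+(0,1)}-x_i).$$

Differences that leave the rectangle are set to zero. The three pixels appearing in $\nabla_ix$ form a *cell*. We write $F=f+g$, where $g$ is the TV term including the factor $\rho$. We denote by $x^*$ a minimizer and by $F^*$ the minimum.

**Assumption 1.** *$H\ge0$, $He>0$, $H^Te=e$, $d\ge0$, $N=\sum_jd_j>0$, $b\ge0$ and $0\le\rho\le1/10$.*

Under this assumption, $\nabla f(x)=e-U(x)$ with $U(x)=H^T(d/(Hx+b))$.

**Definition 2.1.** *A query is a pair $(x,y)\in\mathbb R^n\times\mathbb R^m$, and its answer is $(Hx,H^Ty)$. A deterministic method with $K$ queries knows the grid, $d$, $b$ and $\rho$. It makes at most $K$ adaptive queries and returns a point $\hat x\ge0$. All other computation is free.*

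### 2.3. Basic results.

**Remark 2.1.** The function $g$ is sublinear and unchanged by adding multiples of $e$. Every $s\in\partial g(x)$ satisfies

$$\langle s,x\rangle=g(x),\qquad\langle s,v\rangle\le g(v)\ \ \forall v,\qquad\|s\|_\infty\le4\rho\le2/5.\tag{2.3}$$

Multiplying $x$, $d$ and $b$ by a common factor multiplies $F$ by that factor. The derivative of $t\mapsto F(tx)$ at $t=1$ is $\|x\|_1+g(x)-\langle U(x),x\rangle\ge\|x\|_1-N$. Hence $\|x^*\|_1\le N$, and scaling a point of larger norm down to norm $N$ does not increase $F$.

For an integer $\ell\ge1$, a *block* is the intersection of the image with a square $\ell t+[0,\ell)^2$, $t\in\mathbb Z^2$.

**Lemma 2.1.** *Every $x\ge0$ is a finite sum of vectors $x^t\ge0$, each supported in at most four blocks, with the following property. There are $\kappa_t\ge0$ with $\sum_t\kappa_t\le8\rho\|x\|_1/\ell$ such that, for every index set $J$,*

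$$g\Big(x-\sum_{t\in J}x^t\Big)+\sum_{t\in J}g(x^t)\le g(x)+\sum_{t\in J}\kappa_t.$$

*Proof.* Let $\chi^t_i=(1-|i_1/\ell-t_1|)_+(1-|i_2/\ell-t_2|)_+$ and $x^t=\chi^tx$. The vectors $\chi^t$ sum to $e$. For any $\chi\ge0$, the product rule gives

$$g(\chi x)\le\rho\sum_i\chi_i\|\nabla_ix\|+\rho\,\kappa(\chi),\qquad\kappa(\chi)=\sum_i\sum_{i'}|\chi_{i'}-\chi_i|\,x_{i'},$$

where $i'$ runs over the forward neighbours of $i$. Apply this to each $\chi^t$, $t\in J$, and to $e-\sum_J\chi^t$. Adding the results proves the inequality with $\kappa_t=2\rho\kappa(\chi^t)$. The bound on $\sum_t\kappa_t$ follows from $\sum_t|\chi^t_{i'}-\chi^t_i|=2/\ell$. □

In the next standard fact, an interval counts as a simplex.

**Lemma 2.2.** *Let $\bar y$ belong to a finite product of simplices, and let $r$ affine functions be given. There is a point $y$ in the product at which these functions have the same values as at $\bar y$, and all but at most $r$ components of $y$ are vertices.*

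*Proof.* Take an extreme point of the polytope on which the functions have the prescribed values. Each component that is not a vertex admits a two-sided feasible direction. If there were $r+1$ such components, a nontrivial combination of these directions would preserve all the functions. This contradicts extremality. □

## 3. Algorithm and convergence analysis.

Throughout this section we normalize $N=1$, as Remark 2.1 allows.

### 3.1. The proposed algorithm.

The method maintains a *cap* $w^{(k)}$, constant on each block, which bounds the proximal iterate and determines the metric. The cap of a block is doubled whenever it is reached.

---

**Algorithm 1** Inertial forward–backward method with block caps

Choose an integer $T$. Set $\tau=1/(nT^2)$, $\Lambda=\log(2/\tau)$, $\ell=\max\{1,\lceil(\rho T)^{1/3}\rceil\}$, $\gamma=\ell^2\Lambda^3$ and $\hat x=e/n$.

Repeat the following cycle $\lceil4\Lambda\rceil$ times, then return $\hat x$.

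STEP 1. Set $p^{(0)}=\hat x/\max\{1,\|\hat x\|_1\}+\tau e$. For $l=0,\dots,T-1$ compute the penalized EM step

$$p^{(l+1)}\in\arg\min_{p\ge0}\ \langle e,p\rangle-\langle p^{(l)}U(p^{(l)}),\log p\rangle+g(p).$$

Set $\bar x=\frac1T\sum_{l=0}^{T-1}p^{(l)}$ and $\bar u=H\bar x+b$.

STEP 2. Set $x^{(T)}=\bar x$, $z^{(T)}=\tau e$, $w^{(T)}=2\tau e$. The weights associated with a cap $w^{(k)}$ are

$$W^{(k)}=\gamma e+16H^T\Big(\frac d{\bar u}\min\Big\{\frac{Hw^{(k)}}{\bar u},T\Big\}\Big).$$

STEP 3. For $k=T,\dots,3T-1$, with $\theta_k=2/(k+2)$ and $\alpha_k=2(k+1)$:

(a) Set $y^{(k)}=(1-\theta_k)x^{(k)}+\theta_kz^{(k)}$ and $G^{(k)}=\nabla f\big((\bar x+y^{(k)})/2\big)$.

(b) Compute $\displaystyle\tilde z^{(k)}=\arg\min_{\tau e\le z\le w^{(k)}}\ \langle G^{(k)},z\rangle+g(z)+\alpha_k^{-1}D_{W^{(k)}}(z,z^{(k)})$.

(c) Set $x^{(k+1)}=(1-\theta_k)x^{(k)}+\theta_k\tilde z^{(k)}$.

(d) Let $I_k=\{i:\tilde z^{(k)}_i=w^{(k)}_i\}$. Obtain $w^{(k+1)}$ by doubling $w^{(k)}$ on each block that meets $I_k$. Obtain $\hat z^{(k)}$ by halving $\tilde z^{(k)}$ on $I_k$.

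(e) Set $z^{(k+1)}=\big(W^{(k)}\hat z^{(k)}+\tau(W^{(k+1)}-W^{(k)})\big)/W^{(k+1)}$.

STEP 4. Set $\hat x=(\bar x+x^{(3T)})/2$.

---

The caps and weights are nondecreasing within a cycle, and $\tau e\le z^{(k)}\le w^{(k)}$. Each subproblem is the minimization of $g$ plus a separable function and requires no further access to $H$. A cycle uses at most $CT$ queries.

### 3.2. Convergence analysis.

We assume $T\ge C_0\Lambda$ for a sufficiently large absolute constant $C_0$. This also makes $\Lambda$ as large as we need. Fix one cycle and write

$$v=F(\bar x)-F^*,\qquad r=(Hx^*+b)/\bar u.$$

#### 3.2.1. Some fundamental lemmas.

The EM steps provide a point whose gradient is under control.

**Lemma 3.1.** *If $\hat x$ is the input of the cycle, then*

$$v\le\min\{F(\hat x)-F^*+T^{-2},\,3+\Lambda\},\qquad U(\bar x)\le2e,\qquad\sum_jd_j(r_j-2)_+\le12\Lambda/T.$$

*Proof.* By Jensen's inequality, the EM step minimizes a majorant of $F$ that is tight at $p^{(l)}$. Hence $F(\bar x)\le F(p^{(0)})$. Remark 2.1 gives $F(p^{(0)})\le F(\hat x)+n\tau$. Moreover, $\|p^{(0)}\|_1+g(p^{(0)})\le3$ and $x^*\le p^{(0)}/\tau$, so $F(p^{(0)})-F^*\le3+\Lambda$.

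The optimality condition of the EM step gives

$$p^{(l+1)}(e+s^{(l)})=p^{(l)}U(p^{(l)}),\qquad s^{(l)}\in\partial g(p^{(l+1)}).\tag{3.1}$$

In particular $p^{(T)}\le2e$. Let $\bar s$ be the mean of the $s^{(l)}$. Each $U_i$ is either identically zero or log-convex, being a sum of log-convex functions. Multiplying (3.1) over $l$ and using the arithmetic–geometric mean inequality, we obtain

$$U(\bar x)\le(2/\tau)^{1/T}(e+\bar s)\le(1+2\Lambda/T)(e+\bar s)\le2e.$$

By (2.3), it follows that $\langle\nabla f(\bar x),x^*\rangle+g(x^*)\ge-3\Lambda/T$.

The function $\psi(x)=\langle U(x),x\rangle=\sum_jd_j\big(1-b/((Hx)_j+b)\big)$ is concave and nonnegative. Summing the components of (3.1) gives $\|p^{(l+1)}\|_1+g(p^{(l+1)})=\psi(p^{(l)})$. Averaging over $l$, we get

$$\langle\nabla f(\bar x),\bar x\rangle+g(\bar x)=\|\bar x\|_1+g(\bar x)-\psi(\bar x)\le3/T.$$

These two estimates imply

$$\sum_jd_j\omega(r_j)=f(x^*)-f(\bar x)-\langle\nabla f(\bar x),x^*-\bar x\rangle\le-v+6\Lambda/T,$$

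and (2.2) completes the proof. □

Step 3 works on the function

$$\Phi(z)=\phi(z)+g(z)+g(\bar x)-2F^*,\qquad\phi(z)=2f\big((\bar x+z)/2\big).$$

Up to a constant, $\phi(z)=\langle e,z\rangle-2\sum_jd_j\log h_j(z)$, where $h(z)=\bar u+Hz+b\ge\bar u$. This formula and convexity give

$$\Phi(z)\ge2\big(F(\tfrac{\bar x+z}2)-F^*\big)\ge0,\quad\Phi(\bar x)=2v,\quad\Phi(x^*)\le v,\quad\Phi(\tau e)\le2v+3.\tag{3.2}$$

The Bregman distance of $\phi$ is $B_\phi(z',z)=2\sum_jd_j\omega(h_j(z')/h_j(z))$, and $G^{(k)}=\nabla\phi(y^{(k)})$. Let $A_k=k(k+1)$, so that $\alpha_k=A_{k+1}-A_k=\theta_kA_{k+1}$. Define

$$\mathcal L_k(x)=\langle G^{(k)},x\rangle+g(x),\qquad\nu^{(k)}=\alpha_k^{-1}W^{(k)}\log(\tilde z^{(k)}/z^{(k)}),$$

$$\epsilon_k(x)=\mathcal L_k(\tilde z^{(k)})-\mathcal L_k(x)-\langle\nu^{(k)},x-\tilde z^{(k)}\rangle.$$

Optimality in Step 3(b) gives $\epsilon_k(x)\le0$ whenever $\tau e\le x\le w^{(k)}$. For other points, $\epsilon_k$ measures the loss caused by the constraints. Finally, write $w=w^{(3T)}$, $W=W^{(3T)}$ and

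$$\Gamma=\sum_k\sum_{i\in I_k}w_i^{(k)},\qquad S=\sum_k\Big(A_kB_\phi(x^{(k)},y^{(k)})+A_{k+1}B_\phi(x^{(k+1)},y^{(k)})\Big).$$

**Lemma 3.2.** *Suppose that each pixel belongs to at most $\bar m$ of the sets $I_k$. Then, for all $x\ge0$,*

$$\begin{aligned}A_{3T}\Phi(x^{(3T)})+S+\frac\gamma2\Gamma\le{}&2A_Tv+(A_{3T}-A_T)\Phi(x)\\&+D_W(x,\tau e)+\bar m\langle W,x\rangle+\sum_k\alpha_k\epsilon_k(x).\end{aligned}\tag{3.3}$$

*Proof.* For $a\ge\bar u_j$ and $0<p\le(Hw^{(k)})_j$, the second derivative of $p\mapsto-\log(a+\theta_kp)$ satisfies

$$\frac{\theta_k^2}{(a+\theta_kp)^2}\le\frac1p\cdot\frac{\theta_k^2}{\bar u_j}\min\Big\{\frac{(Hw^{(k)})_j}{\bar u_j},\frac1{4\theta_k}\Big\}.$$

Take $a=\bar u_j+b+(1-\theta_k)(Hx^{(k)})_j$ and integrate twice between $(Hz^{(k)})_j$ and $(H\tilde z^{(k)})_j$. We have $1/(4\theta_k)\le T$, $A_{k+1}\theta_k^2\le4$, and $\mathrm{kl}((Hz')_j,(Hz)_j)\le\sum_iH_{ji}\mathrm{kl}(z'_i,z_i)$. Therefore

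$$2A_{k+1}B_\phi(x^{(k+1)},y^{(k)})\le D_{W^{(k)}}(\tilde z^{(k)},z^{(k)}).\tag{3.4}$$

Expanding $\phi$ at $y^{(k)}$ and using the convexity of $\phi$ and $g$, we find

$$\begin{aligned}A_{k+1}\Phi(x^{(k+1)})\le{}&A_k\Phi(x^{(k)})+\alpha_k\Phi(x)+\alpha_k\big(\mathcal L_k(\tilde z^{(k)})-\mathcal L_k(x)\big)\\&+A_{k+1}B_\phi(x^{(k+1)},y^{(k)})-A_kB_\phi(x^{(k)},y^{(k)}).\end{aligned}$$

Let $S_k$ be the $k$-th term of $S$. By (2.1) and (3.4),

$$A_{k+1}\Phi(x^{(k+1)})+S_k+D_{W^{(k)}}(x,\tilde z^{(k)})\le A_k\Phi(x^{(k)})+D_{W^{(k)}}(x,z^{(k)})+\alpha_k\big(\Phi(x)+\epsilon_k(x)\big).$$

Since $\mathrm{kl}(s,t/2)=\mathrm{kl}(s,t)+s\log2-t/2$ and $\mathrm{kl}$ is convex, Steps 3(d)–(e) give

$$D_{W^{(k+1)}}(x,z^{(k+1)})\le D_{W^{(k)}}(x,\tilde z^{(k)})+\sum_{i\in I_k}\Big(W_ix_i-\frac\gamma2w_i^{(k)}\Big)+D_{W^{(k+1)}-W^{(k)}}(x,\tau e).$$

Add the last two inequalities and sum over $k$. □

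**Lemma 3.3.** *Each block meets at most $C\Lambda$ of the sets $I_k$. Moreover,*

$$|\nu^{(k)}|\le C\Lambda W/T,\qquad\langle W,x^*\rangle\le C(\gamma+\ell^2\Gamma).$$

*Proof.* Lemma 3.1 gives $W\le(\gamma+32T)e$. Apply (3.3) with $x=\tau e$ and $\bar m=2T$. By (3.2) we obtain $\gamma\Gamma\le C(T^2\Lambda+\gamma)$, so $\Gamma\le CT^2$. As $w\le(2\tau+\Gamma)e$, we have $\log(w_i/\tau)\le C\Lambda$. This bounds the number of doublings and $|\nu^{(k)}|$.

We also have $\|w\|_1\le2n\tau+\ell^2\Gamma$. Using $r_j\le2+(r_j-2)_+$ and Lemma 3.1, we get

$$\langle W,x^*\rangle\le\gamma+32\langle U(\bar x),w\rangle+16T\sum_jd_j(r_j-2)_+\le\gamma+64\|w\|_1+192\Lambda.\qquad\square$$

The next lemma is where the geometry of the grid enters.

**Lemma 3.4.** *We have*

$$\sum_k\alpha_k\epsilon_k(x^*)\le C\Big(\frac{\rho\Lambda T}\ell+\Lambda^2\langle W,x^*\rangle+\Lambda^2\sqrt S+\Lambda^3\Big).$$

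*Proof.* The optimality condition in Step 3(b) is $G^{(k)}+s+\nu^{(k)}=\mu^--\mu^+$, with $s\in\partial g(\tilde z^{(k)})$ and $\mu^\pm\ge0$. The vector $\mu^+$ is supported on $I_k$. The vector $\mu^-$ is supported where $\tilde z^{(k)}_i=\tau$. At those pixels $\nu^{(k)}_i\le0$, so $\mu^-\le2e$. By (2.3),

$$\mathcal L_k(\tilde z^{(k)})+\langle\nu^{(k)},\tilde z^{(k)}\rangle\le2n\tau,\tag{3.5}$$

$$\mathcal L_k(x)+\langle\nu^{(k)},x\rangle\ge0\quad\text{for all }x\ge0\text{ vanishing on }I_k.\tag{3.6}$$

Write $x^*=\sum_tx^t$ as in Lemma 2.1. Let $J_k$ be the set of indices $t$ such that $x^t$ does not vanish on $I_k$. Apply (3.6) to $x^*-\sum_{t\in J_k}x^t$. Together with Lemma 2.1 and (3.5), this yields

$$\epsilon_k(x^*)\le2n\tau+\sum_{t\in J_k}\big(\kappa_t-\mathcal L_k(x^t)-\langle\nu^{(k)},x^t\rangle\big).\tag{3.7}$$

By Lemma 3.3, each $t$ belongs to at most $C\Lambda$ of the sets $J_k$. For $t\in J_k$ there is thus an iteration $k'$ with $|k-k'|\le C\Lambda$ and $t\notin J_{k'}$. Using (3.6) at $k'$, we get

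$$-\mathcal L_k(x^t)-\langle\nu^{(k)},x^t\rangle\le\frac{C\Lambda}T\langle W,x^t\rangle+\langle|G^{(k)}-G^{(k')}|,x^t\rangle.\tag{3.8}$$

Let $\delta_j$ be the maximum of $\min\{1,|\log(h_j(z)/h_j(z'))|\}$ over consecutive terms $z,z'$ of the sequence $y^{(T)},x^{(T+1)},y^{(T+1)},\dots,y^{(3T-1)}$. Since $h\ge\bar u$,

$$|G^{(k)}-G^{(k')}|\le C\Lambda H^T(d\delta/\bar u).$$

By (2.2), $T^2\sum_jd_j\delta_j^2\le CS$. The Cauchy–Schwarz inequality and Lemma 3.1 then give

$$\langle H^T(d\delta/\bar u),x^*\rangle\le2\sum_jd_j\delta_j+\sum_jd_j(r_j-2)_+\le C(\sqrt S+\Lambda)/T.$$

Insert (3.8) in (3.7), multiply by $\alpha_k\le6T$ and sum over $k$. Each $t$ occurs at most $C\Lambda$ times, which proves the claim. □

#### 3.2.2. A uniform convergence rate result.

**Theorem 3.1.** *Let Assumption 1 hold and let $T\ge C_0\log(2nT^2)$. Algorithm 1, applied to the normalized data with exact subproblems, uses at most $CT\Lambda$ queries. After rescaling, its output satisfies*

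$$F(\hat x)-F^*\le CN\Lambda^5\big(T^{-2}+\rho^{2/3}T^{-4/3}\big).$$

*Consequently, for every $K\ge1$ there is a deterministic method with $K$ queries and error at most*

$$CN\log^7(2nK)\big(K^{-2}+\rho^{2/3}K^{-4/3}\big).$$

*Proof.* Take $x=x^*$ and $\bar m=C\Lambda$ in (3.3). Since $x^*\le e$, we have $D_W(x^*,\tau e)\le\Lambda\langle W,x^*\rangle+C\gamma$. By (3.2) and Lemmas 3.3–3.4,

$$A_{3T}\Phi(x^{(3T)})+S+\frac\gamma2\Gamma\le(A_{3T}+A_T)v+C\Big(\frac{\rho\Lambda T}\ell+\Lambda^2\gamma+\Lambda^2\ell^2\Gamma+\Lambda^2\sqrt S\Big).$$

As $\gamma=\ell^2\Lambda^3$ and $\Lambda$ is large, the term in $\Gamma$ is absorbed on the left. The term in $\sqrt S$ is absorbed at the cost of $C\Lambda^4$. Since $A_T\le A_{3T}/8$, (3.2) shows that the output of the cycle has error at most

$$\frac9{16}v+\frac C{T^2}\Big(\Lambda^5\ell^2+\frac{\rho\Lambda T}\ell\Big)\le\frac9{16}v+C\Lambda^5\,\frac{1+(\rho T)^{2/3}}{T^2}.$$

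By Lemma 3.1, $v$ exceeds the input error by at most $T^{-2}$. The initial point $e/n$ has error at most $1+\log n$. Iterating over $\lceil4\Lambda\rceil$ cycles proves the first bound.

For the second, take $T=\lfloor cK/\log(2nK)\rfloor$. If this $T$ is too small, then $K\le C\log^2(2nK)$ and the initial point already satisfies the bound. □

## 4. A lower bound for deterministic methods.

**Theorem 4.1.** *Let $0<\rho\le1/10$, $b\ge0$ and $K\ge1$. There are a grid and data $d$, with $n+m\le CK^C$, having the following property. For every deterministic method with $K$ queries there is a matrix $H$ satisfying Assumption 1 for which the output obeys*

$$F(\hat x)-F^*\ge c\,\rho\,N\,K^{-12/7}.$$

The instance is a sequence of stages, each containing many flow networks called cascades. Hidden rows of $H$ prescribe a route through some of the cascades. The routes are revealed one step per query, and only at their end does the method learn which are dead ends. Its output must then either violate the hidden rows or send flow into dead ends. The solution vanishes in those, and this makes even a small flow expensive.

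The notation of this section is independent of Section 3. For a sufficiently large integer $q$, set

$$M=q^2,\qquad L=q^3,\qquad S=q^6,\qquad V=q^8,$$
$$R=S(q+1),\qquad B=8R,\qquad P=4RM,\qquad Q=4RV(q+1).$$

By rescaling (Remark 2.1), we may assume $4Pb\le1$.

### 4.1. Linear networks inside the total variation.

We divide the pixels into *free* pixels and *ground* pixels, keeping the free ones away from the boundary. In this subsection, $x\ge0$ vanishes on the ground.

Assign to each cell $i$ a pattern $\chi\in\mathbb R^3$. Let $\nu_i=\nabla_i\chi/\|\nabla_i\chi\|$, or $\nu_i=0$ if $\chi$ is constant. Then

$$g(x)=\langle s,x\rangle+\rho E(x),\qquad s=\rho\sum_i\nabla_i^T\nu_i,\qquad E=\sum_iE_i,\tag{4.1}$$

where $E_i(x)=\|\nabla_ix\|-\langle\nu_i,\nabla_ix\rangle\ge0$ and $\|s\|_\infty\le2/5$. The *excess* $E_i$ vanishes if the values of $x$ on the cell lie in $\mathbb Re+\mathbb R_{\ge0}\chi$.

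Conversely, $\mathrm{dist}(\nabla_ix,\mathbb R\nu_i)^2\le2\|\nabla_ix\|E_i$. Hence any linear form $\varphi$ on the cell that has bounded coefficients and vanishes on $e$ and $\chi$ satisfies

$$\varphi(x)^2\le CE_i(x)\cdot(\text{sum of }x\text{ over the cell}).\tag{4.2}$$

*Wires and gates.* We represent a variable by a *wire*, that is, a set of pixels connected through horizontal and vertical steps. A variable fixed at zero consists of ground pixels. Different wires share a cell only at a *gate*, and there are two types of gate.

- A mean gate has pattern $(1,2,0)$ on three wires $u_0,u_1,u_2$. Its equation is $2u_0=u_1+u_2$. Its excess vanishes if this equation holds and $u_1\ge u_2$.
- An amplifier of gain $A\ge1$ has pattern $(1,A,0)$ on two wires $u_0,u_1$ and a ground pixel. Its equation is $u_0=u_1/A$. Its excess vanishes if this equation holds.

In every other cell the pattern is the indicator of the free pixels. Its excess vanishes if $x$ is constant on the wire, and (4.2) controls the differences along the wire.

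Every planar network of variables and gates can be drawn in this way on a sufficiently fine grid. Indeed, the three rays $\{(-k,0)\}$, $\{(1+k,0)\}$ and $\{(0,1+k)\}$, $k\ge0$, share only the cell at the origin. Any of them can play any role in a gate. Away from the gates, the wires follow the planar drawing and are kept apart.

*Adders.* Consider the three gates

$$2u_0=u+u',\qquad u_0=u_1/2,\qquad2u=u_1+u''.$$

Their equations imply $u=u'+u''$. For any $u',u''\ge0$ they have a nonnegative solution with zero excess, because $u\ge u'$ and $u_1\ge u''$. This network has a single cycle, and $u,u',u''$ lie on its outer face. It can therefore replace a vertex of degree three in a planar drawing.

*Tiles.* A tile has inputs $h$ (west) and $v$ (north), outputs $h'$ (east) and $v'$ (south), and a *tap* $u$. It consists of five adders:

$$h=h_0+u,\qquad v_0=v+u,\qquad z=h_0+v_0,\qquad z=v_0+h',\qquad z=h_0+v'.$$

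These imply $h'=h-u$ and $v'=v+u$. To draw the tile in the plane, put $z$ at the centre, $h_0$ to its west and $v_0$ to its north. The last three adders occupy the north-west, north-east and south-west quadrants. The tap joins the first two adders farther to the north-west.

We attach to the tap an amplifier of gain $M$ whose output is a single pixel, called a *sensor*. We fix one drawing of the tile and one of its mirror image. Both have bounded size.

*Cascades.* A *crossbar* is an $M\times M$ array of tiles whose northern inputs and eastern outputs are fixed at zero. Its equations say that the western inputs are the row sums of the taps, and the southern outputs are the column sums.

A *cascade* consists of $q$ crossbars, with the outputs of each feeding the next. We lay them out as a staircase, mirroring every second one. The first crossbar has only its first input free. That input carries an amplifier of gain $L$ ending in an *entrance sensor*.

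Let $a$ be the value of the entrance sensor divided by $L$. Let $X_j\in\mathbb R^{M\times M}$ contain the sensor values of crossbar $j$ divided by $M$, with rows indexed by inputs. We write $|X|$ for the sum of the entries of $X$.

**Lemma 4.1.** *Let $E$ be the total excess of a cascade.*

*(i) Let $a\ge0$, $p_0=1$ and $p_1,\dots,p_q\in\{1,\dots,M\}$. There is a configuration with entrance value $a$, $E=0$ and $\ell_1$ norm at most $CLa$, in which $X_j$ equals $a$ at $(p_{j-1},p_j)$ and zero elsewhere.*

*(ii) Every nonnegative configuration satisfies*

$$\big|a-|X_1|\big|+\sum_{j=1}^{q-1}\|X_j^Te-X_{j+1}e\|_1\le\frac a4+CLE.\tag{4.3}$$

*Proof.* (i) Route the flow $a$ along the given path. It meets at most $2Mq=2L$ tiles, and its sensors have total value $2La$.

(ii) Let $\mathcal M$ be the $\ell_1$ norm of the configuration. Let $\mathcal V$ be the sum of the absolute errors in the gate equations and of the absolute differences between adjacent pixels of each wire. By (4.2) and the Cauchy–Schwarz inequality, $\mathcal V^2\le CE\mathcal M$.

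The equations $h'=h-u$ and $v'=v+u$ hold up to a bounded multiple of the errors in the tile. Summing them along rows and columns shows that the left side of (4.3) is at most $C\mathcal V$. In particular, $|X_j|\le a+C\mathcal V$ for every $j$.

The same summation bounds each horizontal or vertical variable by the sum of the taps in its row or column, plus a bounded multiple of the errors there. Each crossbar, including its sensors, therefore has norm at most $CM(a+\mathcal V)$. Thus $\mathcal M\le CL(a+\mathcal V)$, and

$$\mathcal V^2\le CLE(a+\mathcal V).$$

Young's inequality now gives (4.3). □

### 4.2. A family of instances.

There are $S$ *stages*. Each stage contains $B$ *bundles*, and each bundle contains $Q$ cascades. The cascades are placed apart from each other. We also use isolated free pixels, whose excess is always zero: a *source* $x_0$, one *filler* for each test defined below, and one global filler.

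A *test* consists of a set of sensors, its filler, $P$ rows of $H$, a capacity $D$ and a parameter $\theta\in\{1/M,1/2\}$. On its rows,

$$(Hx)_r=\frac1{4P}\Big(\text{sum of }x\text{ over the sensors and the filler}+\lambda_r\langle\beta,x\rangle\Big),\qquad d_r=\frac D{4P}.\tag{4.4}$$

The vector $\beta$ is supported on the sensors, with entries in $[-\theta/(1-\theta),1]$. The vector $\lambda\in[-1,1/\theta-1]^P$ has zero sum, and all but at most $R$ of its entries are endpoints of that interval. The matrix entries in (4.4) are then nonnegative, and each participating column has sum $1/4$ on these rows. Only $\lambda$ and $\beta$ will be hidden.

**Lemma 4.2.** *The contribution $f_0(x)$ of a test to $f(x)$ satisfies*

$$|\langle\beta,x\rangle|\le\frac{16}tf_0(x)+t\theta D\qquad\text{for }0<t\le1/2.$$

*Proof.* For $|\eta|\le1/2$ we have

$$\mathrm{kl}(d,u)\ge\eta u+d\log(1-\eta)\ge\eta(u-d)-d\eta^2.$$

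Apply this to row $r$ with $\eta=\pm t\theta\lambda_r$ and sum. Since $\lambda$ has zero sum,

$$f_0(x)\ge\frac{\theta\|\lambda\|^2}{4P}\big(t|\langle\beta,x\rangle|-t^2\theta D\big).$$

At least $\theta P-R\ge3\theta P/4$ entries of $\lambda+e$ equal $1/\theta$. Hence $\theta\|\lambda\|^2/P\ge3/4-\theta\ge1/4$. □

*Hidden parameters.* Fix a bundle and index its cascades by $i$. Write $a_i$ and $X_{ij}$ for their scaled sensor values. The bundle has the following parameters:

- a selection $\sigma\in[0,1]^Q$;
- a route, given by probability vectors $\mu_{ij}\in\mathbb R^M$ for $1\le j<q$;
- a dead-end indicator $\zeta\in[0,1]$.

For $2\le j\le q$, define the linear forms

$$Y=\sum_i\Big(\sigma_i-\frac1V\Big)a_i,\qquad Z_1=\sum_i\Big(\sigma_i-\frac1V\Big)|X_{i1}|,\qquad Z_j=\sum_i\sigma_i\Big(\mu_{i,j-1}-\frac eM\Big)^TX_{ij}e.$$

*Route tests.* Each bundle has one test for each of the following forms, where $2\le j<q$:

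$$\begin{aligned}\xi_1&=\sum_i\Big(\sigma_i-\frac1V\Big)e^TX_{i1}(e-\mu_{i1}),&\qquad\xi_j&=\sum_i\sigma_i\Big(\mu_{i,j-1}-\frac eM\Big)^TX_{ij}(e-\mu_{ij}),\\\xi_q&=\zeta Z_q,&\xi_j'&=\sum_i\sigma_i(e-\mu_{i,j-1})^TX_{ij}\Big(\mu_{ij}-\frac eM\Big).\end{aligned}$$

A test with index $j$ uses all the sensors of the $j$-th crossbars in the bundle. It has $\theta=1/M$ and $D=5M$, and $\langle\beta,x\rangle$ is $M$ times its form. The entries of $\beta$ lie in $[-1/M,1]$, as required.

*Link tests.* Summing over the bundles of stage $t$, set

$$\mathrm{In}_t=\sum Y,\qquad\mathrm{Out}_t=\sum(1-2\zeta)Y,\qquad\text{and}\quad\mathrm{Out}_0=(1-1/V)x_0/L.$$

For $1\le t\le S$ there is a test on the entrance sensors of stages $t-1$ and $t$, where stage $0$ is the source. It has $\theta=1/2$, $D=3LB$ and

$$\langle\beta,x\rangle=L(\mathrm{Out}_{t-1}-\mathrm{In}_t).$$

Here the entries of $\beta$ lie in $[-1,1]$.

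*The remaining rows.* One row measures $x_0/4$ and has datum $LB/4+b$. The rows defined so far use a weight $m_i\le1/2$ of each free column, independently of the hidden parameters. Two final rows complete the column sums to one.

- The first has datum $0$. Its entries are $1$ on the ground and $(1-m_i-s_i)/2$ on the free pixels.
- The second has datum $2G$, where $G=C_1SBL$ with $C_1$ a large absolute constant. Its entries are $0$ on the ground and $(1-m_i+s_i)/2$ on the free pixels.

On the free pixels, the entries of both rows are at least $1/20$. Assumption 1 holds, the dimensions are polynomial in $q$, and

$$N\le CSBL=CBq^9.\tag{4.5}$$

Setting the ground pixels to zero decreases $f$ by their total value and increases $g$ by at most $4\rho$ times that value. It therefore does not increase $F$.

If $x$ vanishes on the ground, the last two rows absorb the linear term in (4.1). Let $u(x)$ be the value of $Hx+b$ in the last row. A direct computation gives

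$$F(x)=2G\log2+\sum_{\text{tests}}f_0(x)+\mathrm{kl}\Big(\frac{LB}4+b,\frac{x_0}4+b\Big)+2\,\mathrm{kl}(G,u(x))+\rho E(x).\tag{4.6}$$

### 4.3. The resisting oracle.

Call a cascade $i$ *pure* if $\sigma_i=1$ and all the $\mu_{ij}$ are coordinate vectors.

**Lemma 4.3.** *For every deterministic method with $R-1$ queries, the hidden parameters can be chosen so that:*

*(i) every bundle contains a pure cascade;*

*(ii) every stage contains at least $B/4$ bundles with $\zeta=0$;*

*(iii) the output satisfies $\mathrm{Out}_S(\hat x)=0$.*

*Proof.* Denote the queries by $(x^{[k]},y^{[k]})$, and regard $(\hat x,0)$ as query $R$. In round $k$, after seeing query $k$, we fix some parameters and *open* some tests. We answer as if $\lambda\beta^T=0$ in every test not yet opened.

These answers agree with the final matrix provided that each test opened in round $k$ satisfies

$$\beta\perp x^{[l]},\qquad\lambda\perp y^{[l]}\qquad\text{for all }l<k,\tag{4.7}$$

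where $y^{[l]}$ is restricted to the rows of the test. A suitable $\lambda$ always exists, by Lemma 2.2 applied at $\lambda=0$ with at most $R$ constraints. To obtain the condition on $\beta$, we spend $q+1$ rounds on each stage $t$.

*First round.* In each bundle, apply Lemma 2.2 at $\sigma=e/V$. Preserve $\sum_i\sigma_i$ and the zero values of $Y$ and $Z_1$ on all the queries seen so far. Open link test $t$. It satisfies (4.7), because either $t=1$ or $\mathrm{Out}_{t-1}$ was made to vanish on the earlier queries in the preceding round.

*Round $j+1$, for $1\le j<q$.* In each bundle, apply Lemma 2.2 at $\mu_{ij}=e/M$, $i=1,\dots,Q$. Preserve the values of $\xi_j$, $Z_{j+1}$ and, if $j\ge2$, $\xi'_j$ on all the queries seen so far. At the starting point,

$$\xi_j=(1-1/M)Z_j,\qquad\xi_j'=0,\qquad Z_{j+1}=0.$$

By the preceding round, $Z_j$ vanishes on all earlier queries. We can therefore open the tests with index $j$. Moreover, $Z_{j+1}$ vanishes on all queries up to and including the current one.

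*Last round.* Apply Lemma 2.2 to the $B$ indicators of the stage, at $\zeta=1/2$. Preserve their sum and the zero values of $\mathrm{Out}_t$ on all the queries seen so far. Open the tests $\xi_q=\zeta Z_q$, which satisfy (4.7) by the preceding round. For $t=S$ this proves (iii).

Each application of Lemma 2.2 uses at most $3R$ constraints. A bundle thus has at least $Q/V-3Rq>0$ pure cascades. At least $B/2-(R+1)\ge B/4$ indicators in each stage are zero. □

### 4.4. Proof of the lower bound.

*Proof of Theorem 4.1.* Take $q=\max\{q_0,\lceil K^{1/7}\rceil\}$, with $q_0$ a large absolute constant. Then $K\le R-1$, and we choose the instance given by Lemma 4.3.

*The optimal value.* In each stage, divide a total flow $B$ equally among the bundles with $\zeta=0$. Each receives at most $4$. By Lemma 4.1(i), we can send this flow along the route of one pure cascade with zero excess. Set all other cascades to zero, and let $x_0=LB$.

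Every route form vanishes, and all the $\mathrm{In}_t$ and $\mathrm{Out}_t$ equal $(1-1/V)B$. The sensors of each test sum to at most $D-1$, and $4Pb\le1$. The fillers can therefore be chosen so that all the test data are matched exactly.

The point built so far has $\ell_1$ norm at most $CSBL$. If $C_1$ is large enough, the global filler can be chosen so that $u(x)=G$. By (4.6), $F^*=2G\log2$.

*The output.* Set the ground pixels of $\hat x$ to zero. This changes none of the linear forms and does not increase $F$. Let $\Delta=F(\hat x)-F^*$. We shall prove

$$\Delta\ge c\rho B/q^3,\tag{4.8}$$

so we may assume $\Delta\le B$. For large $q$, the two $\mathrm{kl}$ terms displayed in (4.6) then give

$$\hat x_0\ge LB/2,\qquad\|\hat x\|_1\le CSBL.\tag{4.9}$$

Consider one cascade and drop its index. Put $\pi_j=\mu_j-e/M$. Telescoping and (4.3) give

$$\begin{aligned}&e^TX_1(e-\mu_1)+\sum_{j=2}^{q-1}\big(\mu_{j-1}^TX_je-e^TX_j\mu_j\big)+\pi_{q-1}^TX_qe\\&\qquad=\Big(1-\frac1M\Big)|X_1|+\sum_{j=1}^{q-1}\pi_j^T\big(X_{j+1}e-X_j^Te\big)\ \ge\ \frac a4-CLE.\end{aligned}\tag{4.10}$$

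On the other hand, expanding the definitions shows that

$$\xi_j-\xi'_j=\Big(1-\frac1M\Big)\sum_i\sigma_i\big(\mu_{i,j-1}^TX_{ij}e-e^TX_{ij}\mu_{ij}\big).$$

Multiply (4.10) by $\zeta\sigma_i$ and sum over the bundle. Since $Y\le\sum_i\sigma_ia_i$, we obtain

$$\frac14\zeta Y\le2\sum|\xi|+\frac1V\sum_i|X_{i1}|+CLE_{\rm bundle},\tag{4.11}$$

where the first sum runs over the route forms of the bundle.

We have $\mathrm{In}_t-\mathrm{Out}_t=2\sum\zeta Y$ and $\mathrm{Out}_S=0$. By (4.9), $\mathrm{Out}_0\ge B/4$, and the terms $|X_{i1}|/V$ of all cascades add up to at most $CB/q$. Summing (4.11) over all bundles and stages therefore yields

$$\frac B4\le\sum_{t=1}^S|\mathrm{Out}_{t-1}-\mathrm{In}_t|+16\sum_{\text{route tests}}|\xi|+\frac{CB}q+\frac{CL\Delta}\rho.\tag{4.12}$$

Let $\eta=10^{-3}$. Apply Lemma 4.2 to the $S$ link tests with parameter $\eta/S$. Apply it to the route tests, of which there are at most $2qSB$, with parameter $\eta q^{-5}$. By (4.6),

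$$\sum_t|\mathrm{Out}_{t-1}-\mathrm{In}_t|\le\frac{16q^3}\eta\Delta+2\eta B,\qquad\sum_{\text{route tests}}|\xi|\le\frac{16q^3}\eta\Delta+10\eta B.$$

Inequality (4.12) becomes

$$\frac B4\le162\eta B+\frac{CB}q+\frac{Cq^3}\rho\Delta,$$

which proves (4.8) for $q\ge q_0$. By (4.5), $\Delta\ge c\rho Nq^{-12}\ge c\rho NK^{-12/7}$. □

**Corollary 4.1.** *Fix $0<\rho\le1/10$. Let $\kappa^*$ be the supremum of the exponents $\kappa$ for which deterministic methods with $K$ queries guarantee an error $\mathcal O(NK^{-\kappa}\,\mathrm{polylog}(2mnK))$ under Assumption 1. Then*

$$\frac43\le\kappa^*\le\frac{12}7.$$

*Proof.* Combine Theorems 3.1 and 4.1, noting that the hard instances have $\log(mn)\le C\log(2K)$. □

**Remark 4.1.** Theorem 4.1 is consistent with the $o(1/k^2)$ rate of [5], which concerns a fixed instance. It shows that no deterministic metric selection within Definition 2.1 can give such a rate a constant of the size enjoyed by EM.

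## 5. Conclusions and future work.

For the isotropic TV–Poisson model under Assumption 1, with $\rho>0$, the best deterministic uniform rate is polynomially faster than $1/K$ and polynomially slower than $1/K^2$. The upper bound uses the locality of the total variation. The lower bound uses the ability of its cells to encode sums.

We have not determined the exponent within $[4/3,12/7]$. The analysis counts only products with $H$ and $H^T$, assumes exact TV subproblems and does not optimize constants. The cost of the inner iterations and the practical performance of Algorithm 1 remain to be studied.
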